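# LLM Judges with Hidden Favorites: An Incidence-Geometry Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking large language models (LLMs) without gold-standard labels relies on *constancy*: a judge must have the same error rates on different candidates. Existing simplex-based guarantees assume this for every judge–candidate pair except self-judging. We ask on which pairs constancy is needed, and whether we must know which pairs they are. Our approach treats candidates as points and judges as lines. For two-level scoring with fewer judges than candidates, every ranking is identifiable exactly when the pairs satisfying constancy have no non-collinear drawing in the plane. Deciding this is $\forall\mathbb R$-complete, whereas identifiability for almost all accuracies has a polynomial-time test. When the pairs are unknown, almost every ranking can be recovered exactly when their pattern remains rigid after any one pair is removed. For random patterns we find the sharp thresholds, simultaneously for all untied accuracies: each candidate needs one fair judge if the pattern is known, and two if it is hidden. Thus, when $K$ models judge one another, about $K\log K$ fair scores at unknown positions determine the ranking, for almost all values of the other scores.

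## 1 INTRODUCTION

An LLM judge need not be accurate to be useful. Vossler et al. (2026) showed that a two-level judge recovers the true ranking if it is better than random and has the same confusion matrix for all candidates. They also allowed one exception: a judge may behave differently on its own answers. Two judges and four candidates then suffice.

Self-judging is not the only exception in practice. Judges also favor relatives and models trained on their outputs (Li et al., 2025), and these relationships are often undisclosed. Call a judge–candidate pair *fair* if the judge applies its usual confusion matrix to that candidate. *Our goal is to determine which sets of fair pairs suffice for ranking.* This raises two questions: (i) which sets suffice when the evaluator knows the set, and (ii) what more is needed when the evaluator does not?

For the first question, we show that two competing explanations of the same scores form a configuration of points and lines. The Sylvester–Gallai theorem then turns any ambiguity in the relative gaps between accuracies into an instance with an ambiguous order. This gives an exact criterion for ranking identifiability. It also shows that, as a requirement on the fair pairs, recovering the order is no easier than recovering the accuracies up to a common affine map.

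For the second question, we show that the additional requirement is the ability to lose any one fair pair. Fair scores can then be recognized because they satisfy algebraic relations that biased scores almost never satisfy. Fair judges need not form a majority for any candidate.

Finally, for random patterns, both criteria reduce to counting the fair judges of each candidate. This holds even if the accuracies are chosen adversarially after the pattern is drawn. Proofs are in the Appendix.

## 2 RELATED WORK

**Ranking with imperfect judges.** We use the model of Vossler et al. (2026), whose two constancy assumptions are particular patterns of fair pairs. Later work models judge-specific discrimination and structured disagreement in pairwise comparisons (Xu et al., 2026; Yu et al., 2026). Liu et al. (2026) show that family effects can be confounded with candidate scores. We allow bias on an arbitrary set of pairs, which may be unknown.

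**Calibrating reviewers.** The closest result is due to Tan et al. (2021), who study reviewers with unknown affine scoring functions. They repeatedly merge groups of reviewers that share two items. They prove that this process covers all items exactly when qualities are affinely recoverable for every assignment with the same overlap graph. For a given assignment, their condition is sufficient but not necessary (Example 2 and Section 6). Shavit (2026) characterizes generic affine calibration by a spanning-tree packing condition. Both results concern cardinal recovery with known assignments.

**Rigidity.** The linear algebra in Section 3 is that of scene analysis and affine rigidity (Whiteley, 1989; Zha and Zhang, 2009; Gortler et al., 2013), and the count in Theorem 1(ii) is Whiteley's. Our contribution there is to prove that rigidity is necessary for the *order*. Redundant rigidity is familiar from distance geometry (Hendrickson, 1992). Sharp random thresholds are known for generic rigidity and generic matrix completion (Lew et al., 2023; Garamvölgyi et al., 2025). For distance constraints, thresholds covering non-generic placements were obtained by Montgomery et al. (2024) and Clinch et al. (2025). Our Theorem 5 covers all placements in general position for affine constraints. Its use of Bézout's inequality follows an idea of Heintz and Schnorr (1980).

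**Corrupted low-rank matrices.** Convex methods tolerate many corrupted entries under incoherence conditions (Chen et al., 2013). Recognizing clean data by exact agreement is the principle of consensus methods (Fischler and Bolles, 1981; Pimentel-Alarcón and Nowak, 2017). Minimal dependent sets of entries are used in matrix completion by Király et al. (2015). We build on these last two ideas to obtain a necessary and sufficient condition for ranking.

## 3 AN INCIDENCE PERSPECTIVE

There are $J$ judges, $M\ge2$ score levels and $K>M$ candidates. Candidate $k$ has an unobserved true score distribution $\pi_k$, and candidates are ranked by expected true score. Judge $j$ assigns candidate $k$ scores with distribution $\gamma_k^{(j)}$. These distributions form a $J\times K$ *table*, which we take to be known exactly unless stated otherwise.

A *pattern* is a set $E$ of cells of the table. Write $S_j=\{k:(j,k)\in E\}$.

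**Assumption 1 (Constancy on $E$).** Each judge has a confusion matrix $\Theta_j$ such that $\gamma_k^{(j)}=\Theta_j\pi_k$ for all $k\in S_j$.

Cells in $E$ are *fair*. The other cells are *biased*, and their values are unrestricted. Strong Constancy is the full pattern, and Moderate Constancy omits the diagonal.

**Assumption 2 (Nondegeneracy).** All probabilities are positive, each $\Theta_j$ is invertible, and the $\pi_k$ are in general position, meaning that any $M$ of them are affinely independent. When $M=2$, each judge is better than random.

An *instance* of $E$ consists of $\pi$, $\Theta$ and the biased values, subject to these assumptions. "Almost every" refers to Lebesgue measure. We identify the affine hull of the simplex with $\mathbb R^{M-1}$, on which each $\Theta_j$ acts as an affine bijection.

For $M=2$, write $x_k=\pi_{k,2}$ for the accuracy of candidate $k$. General position then means that there are no ties. A fair cell records the pass rate $g_j(x_k)=a_j+b_jx_k$, where $b_j>0$.

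Three correspondences organize the analysis.

**1. Alternative scores are liftings.** A *lifting* is a vector $y\in\mathbb R^K$ such that each judge has an affine function $h_j$ with
$$y_k=h_j(\pi_k)\quad\text{for all }(j,k)\in E. \tag{1}$$
If another instance has the same fair cells, then $\pi'_k=(\Theta_j')^{-1}\Theta_j\pi_k$ on $S_j$. Its expected scores therefore form a lifting. Let $L_E(\pi)$ be the vector space of liftings.

**2. A common scale is rigidity.** A lifting is *flat* if it is a single affine function of $\pi_k$. Flat liftings form a space of dimension $M$. The pattern is *rigid at $\pi$* if every lifting is flat. It is *redundantly rigid at $\pi$* if it is rigid and remains so after any one cell is deleted.

These are rank conditions on (1), so each holds either for almost every $\pi$ or for none. In the first case we say that it holds *generically*. We say that it holds *always* if it holds at every $\pi$ in general position.

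**3. Two-level liftings are drawings.** A *drawing* of $E$ places the candidates at distinct points of the plane so that each $S_j$ is collinear. Different judges may share a line. For $M=2$, a lifting gives the drawing $(x_k,y_k)_k$. Conversely, every drawing has this form after a suitable affine change of coordinates. Hence $E$ is always rigid exactly when all its drawings are collinear.

## 4 IDENTIFIABILITY WITH A KNOWN PATTERN

When $E$ is known, biased cells carry no information. The ranking is *identifiable* at an instance if all instances with the same fair cells have the same ranking.

### 4.1 2-level scoring systems

Rigidity is sufficient for identifiability. Necessity is less evident, since a non-flat lifting might preserve the order.

Suppose, however, that a non-collinear drawing exists and that every judge has at least three fair candidates. By the Sylvester–Gallai theorem, some line contains exactly two candidates, so it belongs to no judge. A projective transformation can give this line negative slope while giving every judge's line positive slope. The two coordinates are then two accuracy vectors that explain the same scores and disagree about that pair.

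> **Theorem 1.** Let $M=2$. Suppose that $J<K$, or that no judge has exactly two fair candidates.
>
> (i) The ranking is identifiable at every instance if and only if every drawing of $E$ is collinear.
>
> (ii) The ranking is identifiable at almost every instance if and only if $E$ is generically rigid. After discarding judges with fewer than two fair candidates, this holds if and only if $E$ contains a set of $K+2J-2$ cells, every nonempty subset $F$ of which satisfies
> $$|F|\le K(F)+2J(F)-2. \tag{2}$$
> Here $K(F)$ and $J(F)$ count the candidates and judges occurring in $F$.

When either condition fails, the proof gives counterexamples for any prescribed confusion matrices satisfying Assumption 2, however accurate.

*Remark.* The hypothesis cannot be dropped. Three models that each judge the other two determine their ranking, although the pattern can be drawn as a triangle. The two-judge, four-candidate case of Vossler et al. has six fair cells and meets the count $K+2J-2$ exactly.

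### 4.2 Recoverability can depend on the accuracies

In both examples below, no two judges share two fair candidates, so the merging process of Tan et al. cannot start.

**Example 1: Almost every ranking is identifiable.** Label four judges $1,3,4,7$. For each pair $\{s,t\}$, include one candidate who is judged fairly by $s$ and $t$. There are $12=6+8-2$ fair cells. They satisfy (2), because $|F|-K(F)\le\binom{J(F)}2\le 2J(F)-2$.

Exceptional instances nevertheless exist. Suppose judge $t$ passes candidate $\{s,t\}$ with probability $1/2+s/100$. Both the accuracies $(s+t)/30$ and the accuracies $st/30$ explain these scores. They order $\{1,7\}$ and $\{3,4\}$ differently.

**Example 2: Every ranking is identifiable.** Take eight models, and let model $j$ be fair to $j+1$, $j+2$ and $j+4$ modulo 8. This is the Möbius–Kantor configuration, which has no real drawing with distinct lines (Grünbaum, 2009). If two lines coincide, repeatedly adding every line that shares two points with them absorbs all eight points. By cyclic symmetry there are four cases to check. Every drawing is therefore collinear. In particular, models $k$ and $k+4$ can be compared, although they have no fair judge in common.

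Generic rigidity can be tested in polynomial time (see Gortler et al., 2013, Remark 3.9). Ruling out exceptional instances is as hard as deciding that a system of polynomial equations has no real solution.

> **Theorem 2.** For $M=2$, deciding whether a pattern makes the ranking identifiable at every instance is $\forall\mathbb R$-complete. This holds even when $J<K$ and every judge has at least three fair candidates.

### 4.3 3+-level scoring systems

With three or more levels, even the full pattern does not identify all rankings (Vossler et al., 2026). The lifting space instead measures how much outside information is needed to recover the scores. The following is the standard kernel characterization of affine rigidity, expressed in our setting.

> **Proposition 1.** For any $M$, the smallest number of candidates whose expected true scores must be supplied to determine all expected true scores is $\dim L_E(\pi)$. For a rigid pattern, any $M$ candidates suffice.

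## 5 IDENTIFIABILITY WITH A HIDDEN PATTERN

Now suppose that the whole table is observed but $E$ is unknown.

### 5.1 Maximizing agreement

Call an affine map of $\mathbb R^{M-1}$ *admissible* if it is invertible and, when $M=2$, increasing. Let $z=(z_1,\dots,z_K)$ be a trial configuration in general position in $\mathbb R^{M-1}$. Let $m_j(z)$ be the largest number of equations $B_jz_k=\gamma_k^{(j)}$ satisfied by one admissible map $B_j$.

An affine map can interpolate $M$ values, so we count only the excess matches:
$$A(z)=\sum_{j=1}^J\big(m_j(z)-M\big)^+ .$$

A wrong configuration can match biased cells by giving up fair ones. Under redundant rigidity, the first fair cell given up creates no freedom, and each later one buys at most one biased match. The exchange therefore loses agreement.

> **Theorem 3.** Let $M\ge2$, fix $\pi$ and $\Theta$, and suppose that $E$ is redundantly rigid at $\pi$. For almost all biased values, the maximizers of $A$ are exactly the admissible images of $\pi$. At a maximizer, the judges with $m_j>M$ are exactly those with $|S_j|>M$, and their matched cells are exactly their fair cells.

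For $M=2$, this recovers the ranking. For larger $M$, it does so once $M$ expected scores are supplied. The biased values may have any joint density, so they may all be inflated and strongly correlated.

### 5.2 Redundancy is necessary

A *rule* is a Borel map that takes a table and either returns a ranking or abstains. It is not told $E$. Call it *sound* if, for every pattern, it returns a wrong ranking only on a null set of instances.

> **Theorem 4.** Let $M=2$.
>
> (i) There is a single sound rule that returns the ranking at almost every instance of every generically redundantly rigid pattern. At almost every such instance, a version using $n$ independently sampled questions returns the ranking with probability tending to one.
>
> (ii) For every other pattern, every sound rule abstains on a set of instances of positive measure.

For example, consider Moderate Constancy with three judges and four candidates. Any two judges share two fair candidates and together cover all four, so the pattern is always redundantly rigid. The ranking can thus be recovered without knowing which candidates are the judges. With only two judges the criterion fails, since each of them has just one fair judge.

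## 6 RANDOM PATTERNS

A candidate with no fair judge prevents rigidity. A candidate with only one prevents redundant rigidity. Despite Theorem 2, these are asymptotically the only obstructions in a random pattern.

> **Theorem 5.** Fix $M\ge2$. Let each cell be fair independently with probability $p$, where $p$ and $J\le K$ may depend arbitrarily on $K$. As $K\to\infty$,
> $$\Pr(E\text{ is always rigid})=\big(1-(1-p)^J\big)^K+o(1),$$
> $$\Pr(E\text{ is always redundantly rigid})=\big(1-(1-p)^J-Jp(1-p)^{J-1}\big)^K+o(1).$$

For $J=K$ and $p=(\log K+\log\log K+c)/K$, the second probability tends to $\exp(-e^{-c})$. On this event, Theorem 3 applies to every configuration of candidates in general position. Each candidate may then be judged unfairly by all but $O(\log K)$ of the $K$ judges.

Merging overlapping judges does not reach this regime. At $p=O(\log K/K)$, the first merged group with more than two judges would give a bounded-size subgraph of the judge–candidate graph with more edges than vertices. The expected number of such subgraphs tends to zero.

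## 7 DISCUSSION

The constancy needed for ranking is a property of the pattern of fair pairs. For two-level scoring, the criterion is rigidity when the pattern is known and redundant rigidity when it is hidden. With more levels, rigidity reduces the missing information to the expected scores of $M$ candidates.

These are identifiability results. They assume that fair cells are exactly fair. The hidden-pattern results also exclude a null set of coordinated biases, which is unavoidable: if every judge treats a candidate as having the same false accuracy, the table cannot reveal it. Our procedures for hidden patterns use exhaustive search, and we prove consistency without a rate. Stability under approximate constancy remains open.

## APPENDIX: PROOFS

Let $R_E(\pi)$ be the matrix of the linear system (1). It has one row per cell, and its $K+MJ$ columns correspond to $y$ and the coefficients of the $h_j$. Let
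$$\nu(E)=|E|-\operatorname{rank}R_E(\pi)$$
be the dimension of its space of row dependencies. Adding cells cannot decrease $\nu$.

By general position, a lifting leaves $(M-|S_j|)^+$ free coefficients in $h_j$. Rank–nullity gives
$$\nu(E)=\sum_j(|S_j|-M)^+-K+\dim L_E(\pi). \tag{3}$$

Let $E_+$ consist of the fair cells of judges with $|S_j|>M$. The other judges impose no condition on a lifting, so $L_{E_+}=L_E$. If $E$ is rigid, then $E_+\ne\emptyset$ because $K>M$. If $E$ is redundantly rigid, then (3) gives
$$\nu(E\setminus\{e\})=\nu(E)-1\quad\text{for every }e\in E_+. \tag{4}$$

### A.1 Proof of Theorem 1

**Sufficiency.** Suppose $E$ is rigid at $x$, and another instance with accuracies $x'$ has the same fair cells. Then $x'$ is a lifting, so $x'_k=\alpha+\beta x_k$. Some judge has at least three fair candidates, and both instances order them as that judge does. Thus $\beta>0$ and the rankings agree. This proves sufficiency in both parts.

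For necessity, consider a drawing $(x_k,y_k)_k$ with distinct $x_k$. Let $h_j$ be the affine function whose graph contains the points of $S_j$. Take $h_j$ to be a translation if $|S_j|=1$ and the identity if $S_j$ is empty. Call the drawing *$\delta$-reversing* if:

- $x$ and $y$ each have distinct entries in $(0,1)$, and they induce different rankings;
- $\max_{s\in[0,1]}|h_j(s)-s|<\delta$ for every $j$.

This is an open condition on drawings.

**Lemma 1.** *Under the hypothesis of Theorem 1, every non-collinear drawing has a $\delta$-reversing projective image, for every $\delta>0$.*

*Proof.* Each judge with at least two fair candidates determines a line. We first find candidates $u,v$ whose line $\ell$ is not one of these.

If $J<K$, use the fact that $K$ non-collinear points determine at least $K$ lines (de Bruijn and Erdős, 1948). Otherwise, use the fact that a finite non-collinear set in the real plane has a line containing exactly two of its points (Gallai, 1944). That line belongs to no judge, since no judge has exactly two fair candidates.

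Choose a point $Q\in\ell$ that is not a candidate and lies on no judge's line. Choose a line through $Q$ that misses all candidates, and send it to infinity. Now $\ell$ is parallel to no judge's line. Choose affine coordinates $(s,t)$ in which $s$ is constant on $\ell$ and all $s_k$ lie in $(0,1)$. Set
$$x_k=s_k+\varepsilon t_k,\qquad y_k=s_k-\varepsilon t_k.$$

For small $\varepsilon>0$, each vector has distinct entries in $(0,1)$, and $x_u-x_v=-(y_u-y_v)\ne0$. Each judge's line has the form $t=c+ds$. On it,
$$x=(1+\varepsilon d)s+\varepsilon c,\qquad y=(1-\varepsilon d)s-\varepsilon c.$$
Hence every $h_j$, including the translations, tends to the identity as $\varepsilon\to0$. ∎

**Necessity in (i).** Fix any valid judges $g_j$. For small $\delta$ and any $\delta$-reversing drawing, each $g_j\circ h_j^{-1}$ is increasing and maps $[0,1]$ into $(0,1)$. The instances $(x,(g_j))$ and $(y,(g_j\circ h_j^{-1}))$ then have the same fair cells and different rankings. The same $\delta$ works for all judges in a neighborhood of $(g_j)$. Lemma 1 supplies the drawing.

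**Necessity in (ii).** Suppose $E$ is not generically rigid. Solve (1) over the field of rational functions in $x$ and clear denominators. This gives a polynomial map $y(x)$ that is a lifting at every $x$ and is non-flat at almost every $x$.

For a $3\times3$ matrix $T$, let $\Psi(x,T)\in\mathbb R^K$ list the first coordinates of the projective images $T(x_k,y_k(x))$. This map is rational, and $\Psi(x,I)=x$. Its differential therefore has rank $K$ outside a proper algebraic subset.

The pairs $(x,T)$ giving a $\delta$-reversing drawing form an open set, which is nonempty by Lemma 1. So $\Psi$ is a submersion at one of them. The first coordinates of $\delta$-reversing drawings thus cover a nonempty open set. By the argument for (i), the ranking is not identifiable on a nonempty open set of instances.

**The count.** Whiteley (1989) proved that, for generic $x$, a set of rows of $R_E(x)$ is independent if and only if all its nonempty subsets satisfy (2). When every judge has at least two fair candidates, (3) shows that rigidity is equivalent to $\operatorname{rank}R_E=K+2J-2$. ∎

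### A.2 Proof of Theorem 2

The existence of two instances with equal fair cells and different rankings is an existential sentence over the reals of polynomial length. This proves membership in $\forall\mathbb R$.

For hardness, we use the theorem of Kim et al. (2024) that real representability of an explicitly given rank-three matroid is $\exists\mathbb R$-complete. We may assume the matroid is simple. Call its elements *points* and its rank-two flats *lines*.

Create a candidate for each point. Create a judge for each line, fair to the points of that line. Then make two additions:

1. Give each line judge one new fair candidate.
2. For each pair of distinct lines $\ell,\ell'$ and each original point $v\notin\ell\cup\ell'$, add a new fair candidate $q$ to $\ell$ and a new fair candidate $q'$ to $\ell'$. Add a judge whose fair candidates are $v,q,q'$.

The pattern has polynomial size, has $J<K$, and gives every judge at least three fair candidates. By Theorem 1(i), it suffices to show that it has a non-collinear drawing exactly when the matroid is representable.

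Given a representation, place its points in an affine plane and add the new candidates one at a time. In the second addition, all but finitely many lines through $v$ meet $\ell$ and $\ell'$ at two distinct unused points. This gives a non-collinear drawing.

Conversely, take a non-collinear drawing. Suppose distinct matroid lines $\ell,\ell'$ are drawn on the same line $m$. For each original point $v\notin\ell\cup\ell'$, the distinct points $q,q'$ lie on $m$, so $v$ does too. Then all original points lie on $m$, and every matroid line is drawn on $m$. Each new candidate lies on a matroid line, so the drawing is collinear, a contradiction.

Distinct matroid lines are therefore drawn on distinct lines. If an independent triple $a,b,c$ were drawn collinearly, the distinct matroid lines $ab$ and $ac$ would coincide. Hence the original points represent the matroid. ∎

### A.3 Proof of Proposition 1

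We show that the expected scores of a set $U$ determine all expected scores exactly when no nonzero lifting vanishes on $U$. The smallest such $U$ has size $\dim L_E(\pi)$.

If two instances have the same fair cells and the same expected scores on $U$, the difference of their expected scores is a lifting that vanishes on $U$.

Conversely, let $y\neq0$ be such a lifting, with functions $h_j$. Let $w=e_2-e_1$ be the direction that moves mass from level 1 to level 2. Define
$$\pi_k'=\pi_k+\varepsilon y_kw,\qquad H_j(\xi)=\xi+\varepsilon h_j(\xi)w,\qquad \Theta_j'=\Theta_jH_j^{-1}.$$
For small $\varepsilon$, Assumption 2 still holds. The fair cells are unchanged, and the expected scores change by $\varepsilon y$.

Finally, a flat lifting that vanishes at $M$ candidates is zero, by general position. ∎

### A.4 Proof of Theorem 3

Given $z$, let $\mathcal J=\{j:m_j(z)>M\}$. Choose an optimal $B_j$ for each $j\in\mathcal J$, and let $F$ be the set of cells these maps match. Then $A(z)=|F|-M|\mathcal J|$.

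We claim that, for almost all biased values, every $z$ and every such choice satisfy
$$A(z)\le K-M+\nu(F\cap E). \tag{5}$$

This is immediate if $\mathcal J$ is empty. Otherwise fix $j_0\in\mathcal J$ and put $H_j=B_j^{-1}\Theta_j$. Then
$$z_k=H_j\pi_k\ \text{ on }F\cap E,\qquad \gamma_k^{(j)}=\Theta_jH_j^{-1}z_k\ \text{ on }F.$$
Applying $H_{j_0}^{-1}$ to all $z_k$ and all $H_j$ preserves these equations. We may therefore assume that $H_{j_0}$ is the identity.

Each of the $M-1$ coordinates of $(z,(H_j)_{j\in\mathcal J})$ solves (1) on $F\cap E$. With only the judges in $\mathcal J$ included, that solution space has dimension
$$\kappa=K+M|\mathcal J|-|F\cap E|+\nu(F\cap E).$$
Prescribing $h_{j_0}$ removes exactly $M$ dimensions, because flat solutions realize every $h_{j_0}$.

The values on $F\setminus E$ thus lie in the image of a rational map on an affine space of dimension $(M-1)(\kappa-M)$. For our fixed $E$, $\pi$ and $\Theta$, this map depends only on $F$ and $j_0$. Its image is null if $|F\setminus E|>\kappa-M$. There are finitely many choices of $F$. So, outside a null set, $|F\setminus E|\le\kappa-M$, which rearranges to (5).

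By (3) and rigidity,
$$A(\pi)\ge\sum_j(|S_j|-M)^+=K-M+\nu(E).$$
A maximizer exists, since $A$ takes finitely many values. By (5), it satisfies $\nu(F\cap E)\ge\nu(E)$. By (4), this forces $F\supseteq E_+$.

Each coordinate of $z$ is consequently a lifting, so $z_k=T\pi_k$ for a single affine map $T$. For a judge in $E_+$, the maps $T$ and $B_j^{-1}\Theta_j$ agree at $M$ affinely independent points. Hence $T$ is admissible. Conversely, $A$ is invariant under admissible maps, so all admissible images of $\pi$ are maximizers.

Finally, suppose a judge matches $M+1$ cells at such a $z$, one of them biased. That value is then an affine combination of the other $M$, with coefficients determined by $\pi$. This is a null event. Thus $F=E_+$. ∎

### A.5 Proof of Theorem 4

All ranks in this proof are generic. A *circuit* is a minimal set of cells whose rows are dependent. Let $E^\circ$ be the union of the circuits contained in $E$, so that $\nu(E^\circ)=\nu(E)$. The columns of $h_j$ show that a judge occurring in a circuit has at least three cells in it.

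The pattern $E$ is generically redundantly rigid if and only if $E^\circ$ is generically rigid. In one direction, (4) gives $E_+\subseteq E^\circ$. In the other, deleting a cell outside $E^\circ$ leaves $E^\circ$ intact, while deleting a cell of a circuit leaves the solutions of (1) unchanged.

For any pattern $F$, consider the map
$$(x,a,b)\mapsto(a_j+b_jx_k)_{(j,k)\in F}.$$
When all $b_j\ne0$, its Jacobian equals $R_F(x)$ up to nonzero row and column scalings. Let $V_F$ be the closure of its image over all real parameters. This is a semialgebraic set of dimension $\operatorname{rank}R_F$.

**Lemma 2.** *At almost every instance of $E$, the restriction of the table to a circuit $C$ lies in $V_C$ if and only if $C\subseteq E$.*

*Proof.* The "if" direction is immediate. Suppose $C\not\subseteq E$. Then the rows of $C\cap E$ are independent, and the values on $C\setminus E$ are free. The map from instances to the values on $C$ is therefore a submersion almost everywhere. Since $\dim V_C<|C|$, the preimage of $V_C$ is null. ∎

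**Part (i).** The rule takes the union of all circuits that pass the test in Lemma 2. For every pattern, this equals $E^\circ$ at almost every instance. If the union is not generically rigid, the rule abstains.

Otherwise, let $S_j^\circ$ be the retained candidates of judge $j$, and form
$$Q(y)=\sum_{j:S_j^\circ\ne\emptyset}\operatorname{dist}^2\Big(y|_{S_j^\circ},\ \operatorname{span}\big(\mathbf 1,\gamma^{(j)}|_{S_j^\circ}\big)\Big).$$
This is the alignment form of Zha and Zhang (2009). Almost everywhere, its kernel is $L_{E^\circ}(x)=\operatorname{span}(\mathbf 1,x)$.

Minimize $Q$ over unit vectors with mean zero, and choose the sign that correlates positively with the first retained judge on its retained cells. The result is an increasing affine image of $x$, and the rule returns its order. On exceptional tables where this does not define a unique ranking, the rule abstains. The rule is sound and succeeds on the stated patterns.

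With $n$ questions, the empirical table has error $O_P(n^{-1/2})$. Accept a circuit when its empirical values lie within $n^{-1/4}$ of $V_C$. Each $V_C$ is closed and there are finitely many circuits, so their accepted union is $E^\circ$ with probability tending to one.

The empirical form converges to $Q$, since each retained judge has non-constant values. The zero eigenvalue of $Q$ on mean-zero vectors is simple, so the signed minimizer converges. Its limit has distinct entries, so the order is correct with probability tending to one.

**Part (ii).** Now $E^\circ$ is not generically rigid, and none of its judges has exactly two cells. Let $Z$ be the set of tables produced by two instances of $E^\circ$ with different rankings.

The proof of Theorem 1(ii) gives a nonempty open set of parameters $(x,a,b)$ at which $E^\circ$ does not identify the ranking. Every instance of $E$ with these parameters has its table in $Z$, because cells outside $E^\circ$ are unrestricted for that smaller pattern. It remains to show that a sound rule abstains at almost all of these instances.

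Let $\varphi$ and $\psi$ map instances of $E^\circ$ and $E$, respectively, to tables. Both are polynomial maps of generic rank $D=JK-\nu(E)$. Write $\mathcal H^D$ for $D$-dimensional Hausdorff measure.

For a ranking $\sigma$, let $U_\sigma$ be the open set of instances of $E^\circ$ with that ranking. Let $Z_\sigma$ be the set of tables in $\varphi(U_\sigma)$ on which the rule returns a different ranking. Soundness says that $U_\sigma\cap\varphi^{-1}(Z_\sigma)$ is null.

The points where $\varphi$ has rank below $D$ have an image of dimension below $D$, by the semialgebraic Sard theorem. Near every other point, $\varphi$ is a submersion onto a $D$-dimensional manifold. Fubini's theorem in countably many charts gives $\mathcal H^D(Z_\sigma)=0$.

Every table in $Z$ on which the rule answers belongs to some $Z_\sigma$. Since $\psi$ has rank $D$ almost everywhere, the same local argument shows that $\psi^{-1}(\bigcup_\sigma Z_\sigma)$ is null. The rule therefore abstains at almost every instance in $\psi^{-1}(Z)$, which has positive measure. ∎

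### A.6 Proof of Theorem 5

Fix $t\in\{1,2\}$, corresponding to the first and second statements. Let $\mathcal A_t$ be the event that every candidate has at least $t$ fair judges. The two main terms in the theorem are $\Pr(\mathcal A_1)$ and $\Pr(\mathcal A_2)$.

The indicator of a candidate with no fair judge is a non-flat lifting. Hence $\mathcal A_t$ is necessary, and we must show that it is sufficient outside an event of probability $o(1)$.

Put
$$\rho=1-p,\qquad r=Jp,\qquad \lambda=Kp,\qquad \mu=K\rho^J.$$
By passing to subsequences, it suffices to treat three cases.

If $p\ge K^{-1/3}$, then with high probability every two judges share at least $M+1$ fair candidates. All $h_j$ then coincide, even after a cell is deleted, and the claim follows.

If $\mu\to\infty$, then $\Pr(\mathcal A_t)\le e^{-\mu}\to0$.

In the remaining case, $p<K^{-1/3}$ and $\mu\le c$ for a constant $c\ge1$. Then
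$$(1-o(1))\log K\le r\le\lambda\le K^{2/3}.$$
We show that, on $\mathcal A_t$ and outside an event of probability $o(1)$, the pattern is always rigid after deleting any $t-1$ entire judges.

**Step 1: Every lifting has a hyperplane containing most candidates.** Call a real tuple $(\pi_k,y_k)_{k\le K}\in\mathbb R^{MK}$ *spread* if $\pi$ is in general position and no hyperplane of $\mathbb R^M$ contains more than $K/2$ of its points.

Fix the deleted judges and condition on all sizes $|S_j|$. For each remaining judge, reveal its fair candidates $k_1,k_2,\dots$ in uniformly random order. For each $i>M$, a lifting requires the points indexed by $k_1,\dots,k_M,k_i$ to lie on a hyperplane. This is a determinant equation of degree at most $M$ in $(\pi,y)$. The number of equations is $N=\sum_j(|S_j|-M)^+$, summed over the remaining judges.

We maintain a list $\mathcal W$ of irreducible complex varieties, starting with $\mathbb C^{MK}$. When an equation $f=0$ arrives, keep each $W$ on which $f$ vanishes identically. Replace every other $W$ by those irreducible components of $W\cap\{f=0\}$ that contain a spread tuple.

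Every listed variety contains a spread tuple and satisfies all equations seen so far. Every spread solution of those equations lies in a listed variety. Define
$$\Phi=\sum_{W\in\mathcal W}\deg(W)\,(4M)^{\dim W}.$$

Consider a listed $W$ just before $k_i$ is revealed, and fix a spread tuple in it. In that tuple, $k_1,\dots,k_M$ span a unique hyperplane. It contains $k_1,\dots,k_{i-1}$ and at most $K/2$ points in total. If the new equation vanishes on $W$, then $k_i$ lies on this hyperplane. The conditional probability of this is at most
$$\frac{K/2-i+1}{K-i+1}\le\frac12.$$

If the equation does not vanish on $W$, the components replacing $W$ have smaller dimension. By Bézout's inequality (Heintz, 1983), their degrees sum to at most $M\deg W$. Their contribution to $\Phi$ is therefore at most a quarter of that of $W$.

Each equation thus multiplies $\mathbb E\Phi$ by at most $1/2+1/4$. A spread solution forces $\Phi\ge1$, so the probability that one exists is at most
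$$(4M)^{MK}(3/4)^N.$$

With high probability $|E|\ge Kr/2$, and then $N\ge K(r/2-M-1)$. Since $r\to\infty$, we may take a union bound over the at most $K$ choices of deleted judges. With high probability, none of these patterns has a spread lifting at any $\pi$.

**Step 2: Few candidates can leave that hyperplane.** Say that a judge *pins* a set $U$ of candidates if it has a fair candidate in $U$ and at least $M$ outside $U$. Let $b_0=\lceil(\log K)/4\rceil$. We claim that, with high probability, every $U$ with $b_0\le|U|\le K/2$ is pinned by at least two judges.

Let $b=|U|$. For large $K$, the probability that a judge has fewer than $M$ fair candidates outside $U$ is at most
$$M\lambda^M\rho^{K/2-M}\le\eta:=e^{-0.49\lambda}.$$
So a judge fails to pin $U$ with probability at most $q_b=\rho^b+(1-\rho^b)\eta$.

If $bp\le1$, then $\rho^b\ge1/3$ and $q_b\le\rho^b(1+3bp\eta)$. Since $r\eta\to0$,
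$$\binom Kb q_b^{J-1}\le\Big(\frac{e\mu\,e^{3r\eta}}{\rho b}\Big)^b\le\Big(\frac{3c}{b_0}\Big)^b.$$

If $bp>1$, then $bp\le\lambda/2$ gives
$$q_b\le e^{-0.9bp}\big(e^{-0.1}+e^{-0.04\lambda}\big)\le e^{-0.9bp}.$$
Since $K/b<\lambda\le K^{2/3}$,
$$\binom Kb q_b^{J-1}\le\big(e\lambda\,e^{-0.9(r-p)}\big)^b\le K^{-b/5}\le\Big(\frac{3c}{b_0}\Big)^b.$$

The claim therefore fails with probability at most $J\sum_{b\ge b_0}(3c/b_0)^b=o(1)$.

**Step 3: Every candidate has enough large judges.** Call a judge *large* if $|S_j|\ge b_0+M$, and *small* otherwise. Conditional on being fair to a given candidate, a judge is small with probability $\eta'\le e^{-\lambda/10}$, by Chernoff's bound.

The expected number of candidates that have a small fair judge and at most one large fair judge is at most
$$K\,r\eta'(1+r)(\rho+p\eta')^{J-2}=O\big(\mu\lambda^2e^{-\lambda/10}\big)=o(1).$$
With high probability there is no such candidate. On $\mathcal A_t$, every candidate then has at least $t$ large fair judges.

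**Conclusion.** Suppose $\mathcal A_t$ and the conclusions of the three steps hold. Delete any $t-1$ judges, and take any lifting at any $\pi$ in general position.

By Step 1, some hyperplane contains more than $K/2\ge M$ of the lifted points. By general position, it is the graph of an affine function $h$. Let $U$ be the set of candidates off this hyperplane, so $|U|<K/2$.

A remaining judge with $M$ fair candidates outside $U$ has $h_j=h$, and hence has no fair candidate in $U$. Thus no remaining judge pins $U$, and Step 2 gives $|U|<b_0$.

If $U$ contained a candidate, Step 3 would give that candidate a remaining large fair judge. This judge would have more than $M$ fair candidates outside $U$, so it would pin $U$. Hence $U$ is empty and the lifting is flat. ∎
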